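# The Price of Sphering for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data the support vector machine (SVM) reaches the optimal generalization error, which is of order $N/L$ for $L$ training points in $N$ dimensions. We ask whether it remains optimal when the training set is sphered first, as in the sphered SVM (S-SVM) of Hochreiter, Mohr, and Obermayer. It does not, and the loss is an iterated logarithm. For $N\ge 6$ and large $L\ge e^N$, the worst-case expected error of the S-SVM is $N\ln\ln L/L$ up to absolute constants. The same holds if the features are only normalized to unit variance. Including the offset in the sphered objective gives a machine which is both affinely invariant and optimal.

## 1 Introduction

The hard margin SVM is an optimal learner for linear classifiers. With probability $1-\delta$ its error is $O((N+\ln(1/\delta))/L)$ (Bousquet et al., 2020), and no method has a better distribution-free rate (Ehrenfeucht et al., 1989). For the SVM without offset a sharp margin bound is known as well (Hanneke and Kontorovich, 2026). These results take the coordinates as fixed in advance. In applications, however, the data is usually normalized with statistics of the training set. Is the SVM still optimal after this step?

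The S-SVM of (Hochreiter et al., n.d.) makes the question precise. It replaces $\|w\|^2$ by $\|X^Tw\|^2$, which for data of full rank amounts to sphering followed by an SVM. Closely related objectives appear in (Shivaswamy and Jebara, 2010) and (Holstege et al., 2026). Every training point now influences the solution, so the compression argument of (Bousquet et al., 2020) no longer applies.

The range bound in (Hochreiter et al., n.d.) depends on the margin and contains a term of order $\ln L/L$. To our knowledge, the best distribution-free bound for the S-SVM is the general one for consistent classifiers, $O((N\ln(L/N)+\ln(1/\delta))/L)$ (Blumer et al., 1989). The worst consistent linear classifier attains this rate (Zhivotovskiy and Hanneke, 2018; Kontorovich and Larsen, 2026). Optimization with sampled constraints shows the same gap. The sharp bound of (Campi and Garatti, 2008) needs a fixed objective, while the VC bounds for sampled objectives carry a logarithm (Lam and Li, 2022).

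We go beyond these results in three respects. First, for fixed $N$ we reduce $\ln L$ to $\ln\ln L$ in the upper bound. Secondly, we prove that $\ln\ln L$ is necessary, so that neither of the two known rates describes the S-SVM. Thirdly, we show that one additional square in the objective restores the optimal rate.

## 2 Support Vector Machines with Preprocessing

### 2.1 The Machines

The training set $(x^1,y_1),\dots,(x^L,y_L)$ is drawn i.i.d. from a distribution $P$ on $\mathbb R^N\times\{\pm1\}$. We assume that $P$ is *separable*, i.e. every finite sample can almost surely be strictly separated by a hyperplane. Let $X=(x^1,\dots,x^L)$ be the data matrix and $B=I-\frac1L\mathbf 1\mathbf 1^T$ the centering matrix.

A classifier has parameters $\theta=(w,b)\in\mathbb R^d$, where $d=N+1$. It *violates* $(x,y)$ if $y(\langle w,x\rangle+b)<1$. Let $V(\theta)$ be the probability that $\theta$ violates a new point, and $\operatorname{err}(\theta)\le V(\theta)$ the probability that it misclassifies it. The letter $c$ denotes positive absolute constants which may change from line to line.

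For a regularization parameter $0\le\lambda<1$ we study

$$
\min_{w,b}\ w^T\big((1-\lambda)C+\lambda I\big)w\qquad\text{s.t.}\quad y_i(\langle w,x^i\rangle+b)\ge1,\quad 1\le i\le L, \tag{1}
$$

in three cases.

**Case (1), $C=XX^T$:** the S-SVM.

**Case (2), $C=XBX^T$:** the S-SVM on centered data.

**Case (3), $C$ is the diagonal part of $XBX^T$:** for $\lambda=0$, the SVM after normalizing each feature to zero mean and unit variance.

Ties are broken as follows. For an objective $F$ we write $\theta'\prec\theta$ if the triple $(F,\|w\|^2,b^2)$ is lexicographically smaller at $\theta'$ than at $\theta$. If $F$ is convex, then each set $\{\theta':\theta'\prec\theta\}$ is convex, and the midpoint of two distinct points with equal triples is smaller than both.

The solution $\hat\theta$ of (1) is the least feasible point in this order. It exists because a nonnegative convex quadratic attains its minimum on a nonempty polyhedron, and its minimizers again form a polyhedron. It is unique by the midpoint property.

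### 2.2 Deletion Sets

Let $U$ be a finite separable family of labeled points, where repeated points are distinguished by their indices. Let $F$ be convex. We call $T\subseteq U$ a *deletion set* for $F$ if, among the $\theta$ which violate no point of $U\setminus T$, there is a least one $\theta_T$, and $\theta_T$ violates every point of $T$.

The next lemma is a version of the bound on local minima of arrangements in (Clarkson, 1993). We include a proof which needs no general position.

**Lemma 1 (Deletion Sets)** *At most $\binom{d+k}{k}$ deletion sets have $k$ or fewer elements.*

**Proof.** Let $T$ be a deletion set. The constraints of $U\setminus T$ have a common point, but none in the convex set $\{\theta\prec\theta_T\}$. By Helly's theorem there is a set $A_T\subseteq U\setminus T$ of at most $d$ points such that $\theta_T$ is already the least point which satisfies the constraints of $A_T$.

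Let $T'\ne T$ be a deletion set disjoint from $A_T$. Then $\theta_{T'}$ satisfies these constraints and differs from $\theta_T$, hence $\theta_T\prec\theta_{T'}$. Now list the deletion sets of size at most $k$ as $T_1,T_2,\dots$ with nonincreasing triples. We obtain $A_{T_i}\cap T_i=\emptyset$, and $A_{T_i}\cap T_j\ne\emptyset$ for $i<j$. By the skew Bollobás theorem (Frankl, 1982), a list of set pairs with these two properties and sizes at most $d$ and $k$ has length at most $\binom{d+k}{k}$. ∎

## 3 Upper Bound through the Moments

Lemma 1 concerns one fixed objective. In (1) the objective might reveal which points are missing from the training set and steer the solution towards them. We show that empirical moments can reveal this for only a few points.

Let $\sigma$ be uniform on $\{\pm1\}^L$ and let $q(\sigma)\in\mathbb R^D$ be an affine function of $\sigma$. Fix integers $r,\Gamma\ge2$. A set $E\subseteq\mathbb R^D$ has *complexity* at most $\Gamma$ if membership in $E$ is determined by the signs of at most $\Gamma$ polynomials of degree at most $\Gamma$. A *test* is an event of probability at least $2^{-r}$ of the form

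$$
\{q(\sigma)\in E\ \text{ and }\ \sigma_i=\tau_i\text{ for all }i\in W\}, \tag{2}
$$

where $E$ has complexity at most $\Gamma$, $W\subseteq\{1,\dots,L\}$, and $\tau_i=\pm1$. An index $j$ is *visible* if $\Pr(\sigma_j=1\mid\text{test})\notin[\frac13,\frac23]$ for some test with $j\notin W$.

**Lemma 2 (Visible Indices)** *The set $J$ of visible indices satisfies $|J|\le c\,rD\,(r+\ln\Gamma+\ln L)$.*

The proof is given in Appendix A. Note that one set $J$ serves for all tests, and that the coefficients of $q$ are unrestricted.

**Theorem 1 (Upper Bound)** *Consider any of the Cases (1)–(3), any $\lambda\in[0,1)$, any separable $P$, and $L\ge3$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat\theta)\ \le\ V(\hat\theta)\ \le\ \frac cL\Big(d\,\ln(d\ln L)+\ln\frac1\delta\Big). \tag{3}
$$

**Proof.** Step 1 reduces the claim to a sum over deletion sets. Step 2 bounds one term of this sum with Lemma 2. Step 3 adds the terms with Lemma 1.

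**Step 1: Ghost sample.**

Fix a separable family $U$ of $L$ pairs of points. The sign $\sigma_i$ selects the training point from pair $i$, and the other point is a ghost point. For an integer $k\ge4$, let $\Pi_k(U)$ be the probability over $\sigma$ that $\hat\theta$ violates at least $k$ ghost points.

If $V(\hat\theta)\ge2k/L$, then by Chebyshev's inequality $\hat\theta$ violates at least $k$ of $L$ new points with probability at least $\frac12$. Therefore

$$
\Pr\big(V(\hat\theta)\ge2k/L\big)\le2\sup_U\Pi_k(U). \tag{4}
$$

Let $\mathcal T$ consist of those $T\subseteq U$ which contain at most one point of each pair and are exactly the set violated by some $\theta$. The sets $\{g+f>0\}$, with $g$ fixed and $f$ in a $d$-dimensional function space, have VC dimension at most $d$ (Dudley, 1978). By Sauer's lemma, $\mathcal T$ has at most $(u+1)^d$ traces on any $u$ points.

The moments $q(\sigma)=(X\mathbf 1,XX^T)$ are affine in $\sigma$, with $D\le d^2$. The objective of (1) is a polynomial $F_q(\theta)$ of degree at most 4 in $(q,\theta)$. For $T\in\mathcal T$ let $E_T$ be the set of all $q\in\mathbb R^D$ with the following property: some $\theta$ violates exactly $T$, and every $\theta'\prec\theta$ violates a point of $U\setminus T$. Thus $q(\sigma)\in E_T$ means that $T$ is a deletion set for $F_{q(\sigma)}$.

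This property is a formula with $D$ free variables, two blocks of $d$ quantified variables, and $s=4L+3$ polynomials of degree at most 4. Quantifier elimination replaces it by a Boolean combination of sign conditions on at most $(4s)^{cDd^2}$ polynomials of degree at most $(4s)^{cd^2}$ (Renegar, 1992, Theorem 1.2). Hence all $E_T$ have complexity at most $\Gamma$, where $\ln\Gamma\le c\,d^4\ln L$.

Let $G_T$ be the event that all points of $T$ are ghost points. Suppose that $\hat\theta$ violates exactly the points $T$ of $U$. Then $G_T$ occurs, and $\hat\theta$ remains the solution after all constraints of $U\setminus T$ are added. Consequently

$$
\Pi_k(U)\le\sum_{T\in\mathcal T,\ |T|\ge k}\Pr(q\in E_T,\ G_T). \tag{5}
$$

**Step 2: Removing the points which are not visible.**

Put $r=\lceil\log_2(4(2L+1)^d/\delta)\rceil$. Because $r\ge d\ln L\ge d$, Lemma 2 gives $|J|\le c\,r^7$. Let $T_J$ be the part of $T$ which lies in visible pairs. We claim that

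$$
\Pr(q\in E_T,\ G_T)\ \le\ 2^{-r}+\big(\tfrac23\big)^{|T|}\Pr(q\in E_T\mid G_{T_J}). \tag{6}
$$

We may assume that the left side is at least $2^{-r}$. Then $\{q\in E_T\}\cap G_{T'}$ is a test for every $T'\subseteq T$. Start from $T'=T_J$ and add the other points of $T$ one at a time. Each step fixes the sign of a new index which is not visible, so it multiplies the probability by at most $\frac23$. Together with $\Pr(G_{T_J})=2^{-|T_J|}\le(\frac23)^{|T_J|}$ this proves (6).

**Step 3: Summation.**

Group the sets $T$ by their size $l$ and their trace $T_J$. Within a group the conditioning in (6) is the same. By Lemma 1 each $q(\sigma)$ lies in at most $\binom{d+l}{l}$ of the sets $E_T$ of the group, so the conditional probabilities sum to at most this number. Using $\sum_{l\ge0}\binom{d+l}{l}(\frac89)^l=9^{d+1}$ we obtain

$$
\Pi_k(U)\le\frac\delta4+(2|J|+1)^d\sum_{l\ge k}\binom{d+l}{l}\Big(\frac23\Big)^l
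\le\frac\delta4+(c\,r^7)^d\,9^{d+1}\Big(\frac34\Big)^k .
$$

The right side is at most $\delta/2$ for some integer $4\le k\le c\,(d\ln r+\ln(1/\delta))$. Finally,

$$
r\le c\,d\ln L\,\Big(1+\frac{\ln(1/\delta)}d\Big)\quad\text{implies}\quad d\ln r\le d\ln(c\,d\ln L)+\ln\frac1\delta .
$$

Now (4) gives (3). ∎

## 4 Lower Bound

**Theorem 2 (Lower Bound)** *There are absolute constants $c,c'>0$ with the following property. Consider any of the Cases (1)–(3), any $\lambda\in[0,1)$, $N\ge6$, and $L\ge c'N$. Then there is a separable $P$ with finite support such that, with probability at least $1/5$,*

$$
\operatorname{err}(\hat\theta)\ \ge\ c\,\frac NL\,\ln\ln\frac LN . \tag{7}
$$

As in (Zhivotovskiy and Hanneke, 2018; Kontorovich and Larsen, 2026), we use blocks of coordinates in which some rare point is likely to be missing. In those works an adversary then chooses a classifier which errs on the missing points. Here the machine itself must be made to find them.

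**Proof.** Step 1 builds a polytope whose optimal vertex decodes how often each rare point was drawn. Step 2 turns it into a distribution. Step 3 shows that the machine selects this vertex, and Step 4 computes the probabilities. We treat Cases (1) and (2) here. Appendix B supplies the changes for Case (3).

Set

$$
K=\Big\lfloor\frac{N-1}5\Big\rfloor\ge\frac N{10},\qquad m=\Big\lfloor\sqrt{\tfrac12\ln(L/K)}\Big\rfloor,\qquad t=\tfrac12\ln m .
$$

By the choice of $c'$ we may assume that $L/K$ and $m$ are large. Let $\mathcal N$ be the set of count vectors $n\in\{0,\dots,m\}^m$ which have a zero entry, and let $\ell(n)$ be the position of the first zero.

**Step 1: A polytope which decodes the counts.**

We construct affine functions $s_0,\dots,s_m$ and a polytope $\Omega\subset\mathbb R^4$ such that the objectives

$$
\Psi_n(v)=-s_0(v)-\sum_{j=1}^m n_js_j(v),\qquad n\in\mathcal N, \tag{8}
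$$

have the following properties.

**(a)** $\Omega$ has at most $|\mathcal N|+6$ vertices, and an interior point $v^\circ$ at which all $s_j$ are positive.

**(b)** Each $\Psi_n$ has a unique minimizer $v^n$ on $\Omega$. At $v^n$ the function $s_{\ell(n)}$ is negative and all other $s_j$ are positive.

Let $M=8m^3$. With a constant $\beta_0$ to be chosen last, define

$$
s_0(v)=\beta_0-v_4,\qquad s_j(v)=M^{-j}\big((2j^2-1)v_1-4jv_2+2v_3\big),\quad1\le j\le m .
$$

For $n\in\mathcal N$, $\ell=\ell(n)$, and a scale $R_n>0$, put

$$
\gamma_j(n)=M^{-j}\big(2(j-\ell)^2-1\big),\qquad
v^n=R_n\Big(1,\ \ell,\ \ell^2,\ \sum_{j=1}^m\gamma_j(n)n_j-\tfrac12M^{-m}\Big).
$$

For $j\ge1$ we have $s_j(v^n)=R_n\gamma_j(n)$, which has the sign required in (b). Moreover

$$
\Psi_{n'}(v^n)+\beta_0=-R_nh_n(n'),\qquad h_n(n')=\sum_{j=1}^m\gamma_j(n)(n'_j-n_j)+\tfrac12M^{-m}. \tag{9}
$$

Clearly $h_n(n)>0$. Suppose that $n'$ is lexicographically smaller than $n$, with the first difference at $j$. Then $n_j>0$, hence $j\ne\ell(n)$ and $\gamma_j(n)\ge M^{-j}$. Since $|\gamma_i(n)|\le2m^2M^{-i}$ for all $i$,

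$$
h_n(n')\le M^{-j}\Big(-1+\frac{2m^3}{M-1}+\frac12\Big)<0. \tag{10}
$$

Let $\Delta$ be a simplex with $v^\circ=(0,0,1,0)$ in its interior. We choose the $R_n$ in increasing lexicographic order of $n$. By (9) we can take $R_n$ so large that $\Psi_n$ is smaller at $v^n$ than on $\Delta$ and at all points constructed earlier. By (10), $\Psi_n+\beta_0$ is positive at all points constructed later, whereas it is negative at $v^n$.

Let $\Omega$ be the convex hull of $\Delta$ and all $v^n$, and choose $\beta_0$ such that $s_0>0$ on $\Omega$. This gives (a) and (b).

Write $\Omega=\{v:g_1(v)\ge0,\dots,g_H(v)\ge0\}$ with one affine function for each facet. A facet is determined by at most five vertices, so for large $m$

$$
H\le\big((m+1)^m+6\big)^5\le e^{m^2}\le\sqrt{L/K}. \tag{11}
$$

**Step 2: The distribution.**

In $\mathbb R^N$ we reserve one coordinate, with unit vector $e_0$, and $K$ disjoint blocks of four coordinates. Let $\epsilon>0$ be small. For a block and an affine function $s(v)=\beta+\langle a,v\rangle$ we define

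$$
x_s=(\epsilon^{-1}-\beta)\,e_0-a,
$$

where $a$ is placed in the block. Each block contributes the following points, all with label $-1$:

| point | probability of each |
|---|---|
| $x_{s_0}$ | $1/L$ |
| $x_{s_1},\dots,x_{s_m}$ | $t/L$ |
| $x_{\epsilon g_1},\dots,x_{\epsilon g_H}$ | $1/(4KH)$ |

Together these have probability $K(1+mt)/L+\frac14\le\frac12$. The rest is divided equally among the origin and the two points $x_\pm=(\epsilon^{-1}\pm\epsilon^2)e_0$. Only $x_+$ has label $+1$.

The distribution is separable: take $b=-\epsilon^{-1}$, weight 1 on $e_0$, and weights $v^\circ$ in every block.

We call a block *regular* if the training set contains

- the origin, $x_+$, and $x_-$,
- all points $x_{\epsilon g_f}$ of the block,
- its point $x_{s_0}$ exactly once, and
- its points $x_{s_1},\dots,x_{s_m}$ with a count vector $n\in\mathcal N$.

**Step 3: The machine errs in every regular block.**

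Fix the multiplicities of all points, consider a regular block, and let $\epsilon\to0$. Let $(w,b)$ solve (1) and put $w_0=\langle w,e_0\rangle$. The constraints for $x_+$ and $x_-$ imply

$$
w_0\ge\epsilon^{-2}\qquad\text{and}\qquad\tau:=\epsilon^{-1}+\frac{b+1}{w_0}\in[-\epsilon^2,\epsilon^2].
$$

Let $v$ be the weights of the block divided by $w_0$. Then

$$
\langle w,x_s\rangle+b=w_0\big(\tau-s(v)\big)-1, \tag{12}
$$

so the constraint for $x_s$ is $s(v)\ge\tau$.

We have $w^TCw=\sum_i(\langle w,x^i\rangle-\mu)^2$, where $\mu=0$ in Case (1). In Case (2), $\mu$ is the mean of the $\langle w,x^i\rangle$. The mean minimizes this sum, so we may regard $\mu$ as a further optimization variable and hold it fixed at the optimum.

The constraints show that $\langle w,x^i\rangle$ is largest at $x_+$, and one training point is the origin. Hence in both cases $\mu\le(1-1/L)\,w_0(\epsilon^{-1}+\epsilon^2)$, and

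$$
\kappa:=\epsilon^{-1}-\mu/w_0\ \ge\ (L\epsilon)^{-1}-\epsilon^2\ \to\ \infty .
$$

Now hold all variables except $v$ fixed. The part of the objective which depends on $v$ is

$$
w_0^2\Big[(1-\lambda)\sum_s(\kappa-s(v))^2+\lambda\|v\|^2\Big],
$$

where the sum runs over the training points $x_s$ of the block. Therefore $v$ minimizes

$$
-\sum_ss(v)+\frac1{2\kappa}\Big(\sum_ss(v)^2+\frac\lambda{1-\lambda}\|v\|^2\Big) \tag{13}
$$

subject to $g_f\ge\tau/\epsilon$ for all $f$, and $s_j\ge\tau$ for all drawn points $x_{s_j}$. The function (13) converges to $\Psi_n$ uniformly on bounded sets.

The feasible sets lie in the bounded set $\{g_f\ge-1\text{ for all }f\}$, and every limit point of $v$ lies in $\Omega$. For fixed $0<\alpha<1$, the point $(1-\alpha)v^n+\alpha v^\circ$ is feasible for small $\epsilon$ by (a) and (b). Comparing with this point and then letting $\alpha\to0$ shows that every limit point of $v$ minimizes $\Psi_n$ on $\Omega$. Thus $v\to v^n$.

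Because $s_{\ell(n)}(v^n)<0$, the output (12) at $x_{s_{\ell(n)}}$ tends to $+\infty$. This point has label $-1$ and is misclassified. There are only finitely many choices of multiplicities, and their probabilities do not depend on $\epsilon$. We fix one $\epsilon$ which is small enough for all of them. Then each regular block contributes at least $t/L$ to the error.

**Step 4: Many blocks are regular.**

The point $x_{s_0}$ is drawn exactly once with probability $(1-1/L)^{L-1}\ge1/e$.

The events $n_j=0$ are pairwise negatively correlated, because $(1-2t/L)^L\le(1-t/L)^{2L}$. Their expected number is $m(1-t/L)^L\ge\sqrt m/2$. By Chebyshev's inequality, the probability that none occurs is at most $2/\sqrt m$.

Regularity can also fail because some $n_j$ exceeds $m$, a facet point is missing, or one of $0,x_+,x_-$ is missing. By (11) these events have total probability at most

$$
\frac{m\,t^m}{m!}+\sqrt{L/K}\;e^{-\sqrt{L/K}/4}+3\Big(\frac56\Big)^L .
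$$

For large $L/K$ a block is therefore regular with probability at least $\frac13$. The fraction of regular blocks lies in $[0,1]$, so it is at least $\frac16$ with probability at least $\frac15$. In this event $\operatorname{err}(\hat\theta)\ge Kt/(6L)$, which gives (7). ∎

Integrating (3) over $\delta$ and using (7) determines the rate.

**Corollary 1 (Price of Sphering)** *Let $N\ge6$, and let $L\ge e^N$ exceed an absolute constant. In each of the Cases (1)–(3) and for every $\lambda\in[0,1)$,*

$$
\sup_{P\text{ separable}}\ \mathbb E\,\operatorname{err}(\hat\theta)=\Theta\Big(\frac{N\ln\ln L}{L}\Big)
$$

*with absolute constants.*

The same conclusion holds for large $L\ge\exp(N^\alpha)$ with any fixed $\alpha>0$, and then the constants depend on $\alpha$. Regularization does not remove the loss as long as $\lambda<1$. The value $\lambda=1$ is the standard SVM.

## 5 Sphering the Offset

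The lower bound exploits that the term $\langle w,x^i\rangle^2$ can decrease when the margin $y_i(\langle w,x^i\rangle+b)$ increases. This cannot happen for feasible classifiers if the offset is included in the square:

$$
\min_{w,b}\ (1-\lambda)\,\|X^Tw+b\mathbf 1\|^2+\lambda\|w\|^2\qquad\text{s.t.}\quad y_i(\langle w,x^i\rangle+b)\ge1,\quad1\le i\le L. \tag{14}
$$

With the data mean $\bar x$ we have

$$
\|X^Tw+b\mathbf 1\|^2=w^TXBX^Tw+L(\langle w,\bar x\rangle+b)^2,
$$

so (14) differs from Case (2) by a single square. For $\lambda=0$ the problem involves only the outputs on the training points. The selected classifier is then invariant under invertible affine transformations whenever these points affinely span $\mathbb R^N$.

**Theorem 3 (Optimal Sphered Machine)** *For every separable $P$ and $\lambda\in[0,1)$, the solution of (14) satisfies $\mathbb E\,V(\hat\theta)\le(N+1)/(L+1)$. With probability at least $1-\delta$,*

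$$
\operatorname{err}(\hat\theta)\le V(\hat\theta)\le\frac2L\Big((N+2)\ln2+\ln\frac1\delta\Big). \tag{15}
$$

**Proof.** Step 1 replaces the objectives of different training sets by a common one. Step 2 is the usual conversion of deletion counts into moments, as in (Hanneke and Kontorovich, 2026).

**Step 1: One objective for all subsamples.**

Let $U$ be a sample of size $L+k$. Put $u_i(\theta)=y_i(\langle w,x^i\rangle+b)$ and define the convex function

$$
F(\theta)=(1-\lambda)\sum_{i\in U}\max\{u_i(\theta),1\}^2+\lambda\|w\|^2 .
$$

Suppose that the solution of (14) on $U\setminus T$ violates all points of $T$. For every $\theta$ which is feasible for $U\setminus T$, the value $F(\theta)$ is at least the objective (14) on $U\setminus T$ plus $(1-\lambda)|T|$. Equality holds at the solution. Hence the solution is also the least feasible point for $F$, and $T$ is a deletion set for $F$.

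**Step 2: Moments.**

The moment $\mathbb E\,V(\hat\theta)^k$ is the probability that $k$ new points are all violated. By exchangeability it equals the expected fraction of the $k$-element sets $T\subseteq U$ which have the property assumed in Step 1. Lemma 1 gives

$$
\mathbb E\,V(\hat\theta)^k\le\binom{d+k}{k}\Big/\binom{L+k}{k}\le\binom{d+k}{k}\frac{k!}{L^k}.
$$

For $k=1$ the count in Lemma 1 includes the empty set, so $\mathbb E\,V(\hat\theta)\le d/(L+1)$. Summing the moments yields

$$
\mathbb E\,e^{LV(\hat\theta)/2}\le\sum_{k\ge0}\binom{d+k}{k}2^{-k}=2^{d+1},
$$

and Markov's inequality gives (15). ∎

The same proof applies to the S-SVM without offset, for data separable by a hyperplane through the origin.

## 6 Conclusion

Sphering the training set, or normalizing it to unit variance, costs the hard margin SVM a factor of order $\ln\ln L$ in the worst case. Sphering the offset along with the weights removes this factor and keeps the invariance.

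The distributions in the lower bound depend on $L$ and are very badly conditioned, so we do not claim a visible loss on typical data. Our two bounds need not match when $\ln L$ is smaller than every power of $N$, and it remains open whether the term $d\ln d$ in (3) is necessary. We have also not determined the smallest dimension in which the loss occurs.

## A Bound on the Number of Visible Indices

We prove Lemma 2. The statement is in the spirit of Chang's lemma, which limits the biases under a single event, and Step 3 follows its entropy proof (Impagliazzo et al., 2014). Here each index may use its own event. Step 2 is related to the use of VC dimension for one-way communication in (Kremer et al., 1999).

For each $j\in J$ fix a test which makes $j$ visible, with sets $E_j$ and $W_j$ as in (2). Let $f_j$ be its indicator divided by its probability. Then

$$
0\le f_j\le2^r,\qquad\mathbb Ef_j=1,\qquad|\mathbb E\,\sigma_jf_j|>\tfrac13,\qquad|W_j|\le r,\qquad j\notin W_j .
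$$

All norms below refer to the uniform distribution.

**Step 1: Restriction to a small set of indices.**

Choose a random set $A$ which contains each index independently with probability $p=1/(4r)$. Put $\psi_j=\mathbb E[f_j\mid\sigma_A]$, and let $f_j^\pm$ be the restrictions of $f_j$ to $\sigma_j=\pm1$. They have mean at most 2, so $\mathbb E(f_j^\pm)^{1+p}\le2^{1+rp}=2^{5/4}$.

The hypercontractive inequality for Fourier coefficients states that $\sum_Sp^{|S|}\hat f(S)^2\le\|f\|_{1+p}^2$ (O'Donnell, 2014, Chapter 9). With Parseval's identity it gives

$$
\mathbb E_A\big[\|\psi_j\|_2^2\ \big|\ j\in A\big]=\frac12\sum_\pm\sum_Sp^{|S|}\,\widehat{f_j^\pm}(S)^2\le2^{5/2}<6 .
$$

Call $j\in J$ *good* if $j\in A$, $A\cap W_j=\emptyset$, and $\|\psi_j\|_2\le5$. Given $j\in A$, each of the last two conditions fails with probability at most $\frac14$. We can therefore fix a set $A$ with at least $|J|/(8r)$ good indices. For these, $|\mathbb E\,\sigma_j\psi_j|=|\mathbb E\,\sigma_jf_j|>\frac13$.

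**Step 2: Approximation by sign conditions.**

For a good $j$, draw $\nu=36\cdot4^r$ independent uniform values $\rho^1,\dots,\rho^\nu$ of the signs outside $A$, and put

$$
\tilde\psi_j(\sigma_A)=\frac1\nu\sum_{l=1}^\nu f_j(\sigma_A,\rho^l).
$$

The expectation of $\|\tilde\psi_j-\psi_j\|_2^2$ is at most $4^r/\nu=1/36$. For each good $j$ fix draws with $\|\tilde\psi_j-\psi_j\|_2\le\frac16$. Then

$$
|\mathbb E\,\sigma_j\tilde\psi_j|\ge\tfrac16\qquad\text{and}\qquad\|\tilde\psi_j\|_2\le6 . \tag{16}
$$

Because $q$ is affine, we can write $q(\sigma)=q'(\sigma_A)+q''(\sigma_{A^c})$. Because $A\cap W_j=\emptyset$, each $f_j(\sigma_A,\rho^l)$ is a constant times the indicator of $q'(\sigma_A)+q''(\rho^l)\in E_j$. Hence all $\tilde\psi_j$ are functions of one vector $Z$, which lists the signs of at most $L\nu\Gamma$ polynomials of degree at most $\Gamma$ at the point $q'(\sigma_A)\in\mathbb R^D$.

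By Warren's theorem, $s$ polynomials of degree at most $\Gamma$ in $D$ variables have at most $(8e\Gamma s)^D$ sign vectors in $\{-1,0,1\}^s$ (see Goldberg and Jerrum, 1995). The entropy of $Z$ is therefore at most

$$
D\ln(8eL\nu\Gamma^2)\le c\,D\,(r+\ln\Gamma+\ln L). \tag{17}
$$

**Step 3: Counting information.**

For each good $j$, (16) and the Cauchy–Schwarz inequality give $\|\mathbb E[\sigma_j\mid Z]\|_2\ge1/36$. Pinsker's inequality then bounds the mutual information from below:

$$
I(\sigma_j;Z)\ge\tfrac12\big\|\mathbb E[\sigma_j\mid Z]\big\|_2^2\ge\tfrac1{2592}.
$$

The $\sigma_j$ are independent, so $\sum_jI(\sigma_j;Z)$ is at most the entropy of $Z$. Thus $|J|/(8r)$ is at most 2592 times the bound (17), which proves Lemma 2. ∎

## B Normalization to Unit Variance

We complete the proof of Theorem 2 for Case (3). The blocks now have five coordinates. Take $A_1,\dots,A_m\in\mathbb R$ algebraically independent over $\mathbb Q$ and a small $\xi>0$. Put

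$$
s_0(v)=v_1-v_2+v_3,\qquad s_j(v)=A_j(v_1-v_2)+\xi(2j^2-1)-4jv_4+2v_5,\quad 1\le j\le m.
$$

Let $a_{jk}$ be the coefficient of $v_k$ in $s_j$, and set $n_0=1$. We replace (8) by the convex function

$$
\Psi_n(v)=\sum_{k=1}^5\omega_k(n)v_k^2,\qquad
\omega_k(n)=\lambda+(1-\lambda)\Big[\sum_{j=0}^mn_ja_{jk}^2-\frac1L\Big(\sum_{j=0}^mn_ja_{jk}\Big)^2\Big].
$$

The $\omega_k$ do not depend on $\xi$. Since $L>1+m^2$, we have $\omega_1=\omega_2>0$, and $\omega_3>0$ does not depend on $n$.

For $k=1$ the bracket is a polynomial in $A_1,\dots,A_m$ with rational coefficients. The coefficient of $A_j^2$ is $n_j(1-n_j/L)$, and it determines $n_j\le m<L/2$. By algebraic independence the values $\omega_1(n)$ are distinct, and so are the numbers $\alpha_n=(\omega_3/(2\omega_1(n)))^{1/4}$. With $\ell=\ell(n)$ define

$$
v^n=(\alpha_n,\ \alpha_n,\ 1/\alpha_n,\ \xi\ell,\ \xi\ell^2),\qquad v^\circ=(2,2,2,0,1).
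$$

All $s_j$ are positive at $v^\circ$. Further, $s_0(v^n)>0$ and $s_j(v^n)=\xi(2(j-\ell)^2-1)$ for $j\ge1$, so the signs are as in (a) and (b).

For $\xi=0$ and any point $v=(\alpha,\alpha,\gamma,v_4,v_5)$ we compute

$$
\langle\nabla\Psi_n(v^n),\,v-v^n\rangle=4\,\omega_1(n)\,\alpha_n^2\Big(\frac\alpha{\alpha_n}+\alpha_n\gamma-2\Big).
$$

By the inequality of arithmetic and geometric means, this is positive for $v=v^\circ$ and for $v=v^{n'}$ with $n'\ne n$. These finitely many strict inequalities persist for small $\xi>0$, and also when $v^\circ$ is replaced by the vertices of a small simplex $\Delta$ around it. Let $\Omega$ be the convex hull of $\Delta$ and all $v^n$. By convexity $v^n$ is the unique minimizer of $\Psi_n$ on $\Omega$. Thus (a), (b), and (11) hold.

Steps 2 and 4 are unchanged. In Step 3 the matrix $C$ is diagonal, so (13) is replaced by $\sum_k((1-\lambda)C_{kk}+\lambda)v_k^2$, summed over the block. The block coordinates of the points $x_{\epsilon g_f}$ tend to zero, hence this function converges to $\Psi_n$ uniformly on bounded sets. The rest of Step 3 uses only this convergence and properties (a) and (b). ∎

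## References

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

K. L. Clarkson. A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete & Computational Geometry*, 10, 1993.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3, 1982.

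P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

S. Hochreiter, J. Mohr, and K. Obermayer. Sphered support vector machine. Manuscript, Technische Universität Berlin, n.d.

F. Holstege, B. Wouters, N. van Giersbergen, and C. Diks. Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177, 2026.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

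H. Lam and F. Li. General feasibility bounds for sample average approximation via Vapnik-Chervonenkis dimension. *SIAM Journal on Optimization*, 32, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13, 1992.

P. K. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research*, 11, 2010.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.
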